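\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf On the Inverse-Square Convergence of the\\ Natural Policy Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural Policy Gradient with a constant step size converges linearly on every finite Markov Decision Process, but at a rate set by the smallest action gap, which can vanish as the number of states grows. The rates that do not depend on the number of states are $1/K$ for constant steps and $\gamma^K$ for the best steps, and neither can be improved in the worst case. We show that a different law holds once the rewards are randomly perturbed. For every transition kernel, the expected error of the last iterate is $\cO(T^{-2})$, where $T$ is the sum of the step sizes. This holds for every step size rule, adaptive or not, under which $T$ grows by a bounded factor $q$ per iteration. The constant is $\exp(\cO(\log^2 q))$ and involves neither the number of states nor the gaps. Both the exponent $2$ and the order of this constant's logarithm are optimal. Constant steps therefore give the rate $K^{-2}$, geometric steps give any desired linear rate, and the best possible rate is $\exp(-\Theta(K^2))$. Finally, we show that the sample-based algorithm converges at the optimal rate $1/K$.
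\end{abstract}

\section{Introduction}
A Markov Decision Process (MDP) describes an agent whose actions determine both its immediate reward and the state it faces next. It is the standard model of Reinforcement Learning. Its two classical solvers, Value Iteration and Policy Iteration (PI), reduce the error by the discount factor $\gamma$ in each iteration, whatever the number of states \cite{puterman}.

Natural Policy Gradient (NPG) \cite{kakade} replaces the greedy step of PI by a multiplicative update whose strength is set by a step size. With a constant step size $\eta$, its error after $K$ iterations is $\cO(1/K)$, again whatever the number of states \cite{agarwal}. Khodadadian, Jhunjhunwala, Varma and Maguluri \cite{kjvm} showed that the error eventually decays almost like $e^{-\eta\Delta K}$, where $\Delta$ is the smallest gap between an optimal and a suboptimal action. They also obtained super-linear convergence for very large steps under a Lipschitz assumption, and observed on a randomly generated MDP that increasing steps outperform constant ones.

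These faster rates say little about a large MDP. The linear regime is guaranteed only after order $1/\Delta$ iterations, and $\Delta$ is a minimum over all states. With uniformly random rewards and action-independent transitions, for example, $1/\Delta$ is of the order of the number of states. The rates that survive as the MDP grows are $1/K$ for constant steps and $\gamma^K$ for the best steps. Both are optimal in the worst case, but the matching examples have finely tuned rewards. This leaves a basic question: \textit{How fast does NPG converge on an arbitrarily large MDP whose rewards are not tuned against it, and how does the answer depend on the step sizes?}

We answer it in the framework of smoothed analysis \cite{spielman}. The transition kernel is arbitrary, and each mean reward is perturbed once, independently, before the algorithm starts. The algorithm is unmodified.

\medskip\noindent\textbf{Main Contributions:}
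\begin{itemize}
\item We prove an inverse-square law (Theorem \ref{thm:main}). If the sum $T$ of the step sizes grows by a factor of at most $q$ per iteration, the expected error is at most $\exp(C\log^2q)/T^2$, where $C$ does not depend on the number of states. The steps may be chosen with full knowledge of the MDP. For slowly growing steps the prefactor is an explicit polynomial (Theorem \ref{thm:slow}).
\item We show that the law is sharp and find where it ends. With uniform rewards, the order $T^{-2}$ is exact for every kernel (Proposition \ref{prop:lower}). A prescribed schedule attains the rate $\exp(-\Omega(K^2))$ with no Lipschitz assumption (Theorem \ref{thm:super}). No rule does better, and the factor $\exp(\Theta(\log^2q))$ is necessary (Proposition \ref{prop:chain}).
\item We extend the law to sample-based NPG, the direction proposed at the end of \cite{kjvm}. With one rollout per state-action pair and iteration, the last iterate has expected error $\cO(1/K)$, against the worst-case optimum $K^{-1/2}$. No algorithm improves on this order (Theorem \ref{thm:sample} and Proposition \ref{prop:sample}).
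\end{itemize}

\subsection{Related Work}
For constant steps, the $\cO(1/K)$ bound is proved in \cite{agarwal}, and a matching finite-horizon lower bound in \cite{barua}. The linear rate of \cite{kjvm} was sharpened and made global in \cite{liu}, where it still depends on the instance. For geometrically increasing steps, linear convergence was proved in \cite{xiao} with a distribution mismatch coefficient, and in \cite{ju,nanda} without one. For growth ratio $q$, the rate in \cite{nanda} is $(1-(1-\gamma)(1-1/q))^K$. Under perturbation we obtain $q^{-2K}$. The authors of \cite{johnson} attain $\gamma^K$ with adaptive steps and show that no steps do better in the worst case over MDPs and initial policies. The super-linear rates of \cite{kjvm,xiao,li} need an extra assumption, or start after a threshold that depends on $\Delta$. For the sample-based algorithm, the rate $K^{-1/2}$ is proved in \cite{lan}.

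It is known that a margin assumption on the action gaps can square the error of a greedy policy \cite{farahmand,hu}. Theorems \ref{thm:slow} and \ref{thm:sample} use this principle, with a margin bound that we prove for every kernel. Theorem \ref{thm:main} needs more, since squaring a worst-case bound can never give a rate below $\gamma^{2K}$.

Our perturbation model is that of \cite{beier}. Smoothed analyses of PI in \cite{christ,loff} concern polynomial running time when the horizon is unbounded. Lemma \ref{lem:gaps}(a,b) is an isolation argument of the kind used in \cite{mvv,beier,loff}. Lemma \ref{lem:delay} builds on two ideas: action elimination for PI \cite{ye,hmz,scherrer}, and the contraction of averaged value functions, which is combined with action elimination in \cite{nanda}. Those arguments eliminate one action at a time from the whole MDP, so their bounds grow with its size. Ours works along a single random trajectory.

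Section \ref{sec:model} describes the algorithm and the model. Section \ref{sec:results} contains the results and the main proofs, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Natural Policy Gradient for Perturbed MDPs}\label{sec:model}
An MDP consists of finite sets $\cS$ and $\cA$ of states and actions, a transition kernel $\cP$, mean rewards $r:\cS\times\cA\to[0,1]$, and a discount factor $\gamma\in(0,1)$. We put $m=|\cA|\ge2$ and $H=1/(1-\gamma)$. State-action pairs are always written $z=(s,a)$ and $z'=(s',a')$. For a policy $\pi$, the expected discounted rewards from $s$ and from $z$ are $V^\pi(s)$ and $Q^\pi(z)$. Both lie in $[0,H]$. For an initial distribution $\rho$, let $V^\pi(\rho)=\sum_s\rho(s)V^\pi(s)$ and
\[
d^\pi_\rho(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P^\pi(S_i=s\mid S_0\sim\rho).
\]
We write $d^\pi_s$ when $\rho$ is concentrated at $s$. A star marks quantities of the optimal policy $\pi^\star$, and $P_\star$ is its transition matrix. Inequalities between vectors are componentwise.

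NPG starts from the uniform policy $\pi_0$ and, with step sizes $\eta_k\ge0$, sets
\begin{equation}\label{eq:npg}
\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\exp(\eta_kQ^{\pi_k}(s,a))}{\sum_{b}\pi_k(b|s)\exp(\eta_kQ^{\pi_k}(s,b))},\qquad k=0,\dots,K-1.
\end{equation}
The cumulative step size is $T_k=\sum_{i<k}\eta_i$.

\subsection{Relation to Policy Iteration}
By \eqref{eq:npg}, $\pi_k$ is the softmax, at inverse temperature $T_k$, of the average $T_k^{-1}\sum_{i<k}\eta_iQ^{\pi_i}$. The faster $T_k$ grows, the more this average concentrates on its last term, and the closer NPG is to PI. We measure this as follows.

\begin{definition}
For $q\ge e$, the step sizes have \emph{growth ratio at most $q$} if $T_{k+1}\le q\max\{1,T_k\}$ for all $k<K$.
\end{definition}
Constant, polynomial and geometric schedules all satisfy this for some $q$ independent of $K$.

\subsection{Perturbed Rewards}
\begin{definition}
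An MDP is \emph{$\phi$-perturbed} if $\cS,\cA,\cP,\gamma,\rho$ are fixed and the numbers $r(z)$ are independent random variables on $[0,1]$, each with a density bounded by $\phi\ge1$.
\end{definition}
Adding independent uniform noise on $[0,\sigma]$ to arbitrary rewards in $[0,1-\sigma]$ gives $\phi=1/\sigma$. The experiment in \cite{kjvm} has $\phi=1$, conditionally on its kernel. The error of NPG is measured in the realized MDP, and $\E$ averages over the rewards.

\section{Theoretical Results}\label{sec:results}
The \emph{gap} of a pair is $g(z)=V^\star(s)-Q^\star(z)$, and $z$ is \emph{suboptimal} if $g(z)>0$. We use the notation
\[
\eps_k=V^\star-V^{\pi_k},\qquad W_k=\sum_{i<k}\eta_i\eps_i,\qquad \lambda_k(z)=\pi_k(a|s)g(z),
\]
\[
c_k(z)=V^\star(s)-Q^{\pi_k}(z)=g(z)+\gamma\sum_{s'}\cP(s'|z)\eps_k(s').
\]
Thus $\eps_K(\rho)=V^\star(\rho)-V^{\pi_K}(\rho)$ is the error to be bounded. We begin with one deterministic and one probabilistic lemma, both proved in Appendix \ref{app:useful}.

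\begin{lemma}\label{lem:basic}
Suppose that each state has a unique optimal action. For any step sizes,
\begin{itemize}
\item[(a)] $0\le\eps_{k+1}\le\eps_k\le H$;
\item[(b)] $\eps_k(\rho)=H\sum_zd^{\pi_k}_\rho(s)\lambda_k(z)\le H\sum_{z:g(z)>0}d^\star_\rho(s)\pi_k(a|s)c_k(z)$, and this holds for any policy in place of $\pi_k$;
\item[(c)] $\pi_k(a|s)\le\exp(W_k(s)-T_kc_k(z))$;
\item[(d)] $T_k\eps_k\le\sum_{i<k}\eta_i\eps_{i+1}\le\gamma P_\star W_k+\log m$.
\end{itemize}
\end{lemma}

A family of random objects indexed by the pairs is \emph{leave-one-out} if, for each $z$, its member at $z$ is a measurable function of the rewards other than $r(z)$.

\begin{lemma}\label{lem:gaps}
The following hold in a $\phi$-perturbed MDP. Parts (a) and (b) remain true after deleting a fixed pair.
\begin{itemize}
\item[(a)] Almost surely, each state has a unique optimal action.
\item[(b)] For distinct pairs $z_1,\dots,z_j$, we have $\mathbb P(0<g(z_i)\le\delta\text{ for all }i)\le(\phi\delta)^j$.
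\item[(c)] For every leave-one-out family of nonnegative functions $F_z$ on $(0,\infty)$,
\[
\E\sum_{z:g(z)>0}d^\star_\rho(s)F_z(g(z))\le\phi H\;\E\sum_zd^\star_\rho(s)\int_0^\infty F_z(x)\,dx.
\]
\end{itemize}
\end{lemma}
From now on we discard the null event in (a). We will also use that, for $R\ge1$ and $y\ge0$,
\begin{equation}\label{eq:elem}
y\min\{1,e^{R-y}\}\le ye^{1-y/R}\le2Re^{-y/(2R)}.
\end{equation}

\subsection{Constant and slowly increasing step sizes}
\begin{theorem}\label{thm:slow}
Consider NPG on a $\phi$-perturbed MDP with deterministic positive step sizes such that $\eta_{k+1}\le p\,\eta_k$, where $1\le p<1/\gamma$. For all $K\ge1$,
\[
\E\big[V^\star(\rho)-V^{\pi_K}(\rho)\big]\le\frac{4\phi mH^2R^2}{T_K^2},\qquad R=1+\frac{\eta_0H+p\log m}{1-p\gamma}.
\]
\end{theorem}
For the constant step $\eta=\log m$, the bound is $\cO(\phi mH^6/K^2)$. For geometric steps with $\gamma^{-1/2}<p<\gamma^{-1}$, its rate is already faster than $\gamma^K$. The perturbation is needed, since a single state with two actions and gap $1/T_K$ has error of order $1/T_K$.

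\begin{proof}[Proof of Theorem \ref{thm:slow}]
By Lemma \ref{lem:basic}(d),
$W_K\le\eta_0H+p\sum_{i<K}\eta_i\eps_{i+1}\le\eta_0H+p\log m+p\gamma P_\star W_K$.
Hence $W_K\le R$. Lemma \ref{lem:basic}(c), inequality \eqref{eq:elem} and $c_K\ge g$ give
\[
\pi_K(a|s)c_K(z)\le\frac{2R}{T_K}\exp\Big(-\frac{T_Kg(z)}{2R}\Big).
\]
As a function of $g(z)\in(0,\infty)$, the right side has integral $4R^2/T_K^2$. Now apply Lemmas \ref{lem:basic}(b) and \ref{lem:gaps}(c).
\end{proof}

\subsection{Fast and adaptive step sizes}
The proof above rests on a deterministic bound for $W_K$, which breaks down when the steps grow faster than $\gamma^{-k}$. Our main result is that the conclusion persists for every growth ratio.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider NPG on a $\phi$-perturbed MDP, and put
\[
\Lambda=\log(2Hm\phi),\qquad C=C_0H^3\Lambda^5.
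\]
Fix $q\ge e$ and $T>0$. Let the step sizes and the number of iterations $K$ be any measurable functions of the rewards such that the growth ratio is at most $q$ and $T_K\ge T$. Then
\[
\E\big[V^\star(\rho)-V^{\pi_K}(\rho)\big]\le\frac{\exp(C\log^2q)}{T^2}.
\]
\end{theorem}

The linearly increasing steps that were tested numerically in \cite{kjvm} therefore give the rate $K^{-4}$. For geometric steps with $T_k=q^k$, $k\ge1$, the bound reads
\[
\E\big[V^\star(\rho)-V^{\pi_K}(\rho)\big]\le q^{-2(K-\kappa)},\qquad\kappa=\tfrac12C\log q.
\]
This has the form of \cite[Theorem 3.1]{kjvm}, a linear rate after a threshold. Here the user chooses the rate, and the threshold depends on neither $\Delta$ nor $|\cS|$.

The idea of the proof is that a suboptimal action can stay in use for long only if another one, with a strictly larger gap and a short walk away, stayed in use nearly as long. Repeating this $j$ times loses a factor $q^{\cO(j)}$, and we need to continue only while the gaps found are below $e^{-j}$. A walk meets $j$ distinct gaps of that size with probability $e^{-\Omega(j^2)}$. The largest value of $q^{\cO(j)}e^{-\Omega(j^2)}$ is $\exp(\cO(\log^2q))$.

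To make this precise, define the \emph{delay} of a suboptimal pair by
\[
R_k(z)=\max\Big\{1,\ \max_{i\le k}\big(W_i(s)-\tfrac12T_ig(z)\big)\Big\}.
\]
For $l\le k$, Lemma \ref{lem:basic}(c), the bound $c_l\ge g$ and \eqref{eq:elem} give
\begin{equation}\label{eq:decay}
\pi_l(a|s)\le\exp\big(R_k(z)-\tfrac12T_lc_l(z)\big),\qquad
T_l\lambda_l(z)\le4R_k(z)\exp\Big(-\frac{T_lg(z)}{4R_k(z)}\Big).
\end{equation}
Next, set
\[
\beta=1-\frac1{2H},\qquad\bar P=\frac1\beta\Big(\gamma P_\star+\frac1{2H}I\Big),\qquad t=\lceil2H\log(2eH)\rceil,\qquad B=(H+2\log m)(2Hq)^t.
\]
The matrix $\bar P$ is stochastic, and $\beta^t\le1/(2eH)$. The short walk is described by the following matrices, indexed by suboptimal pairs:
\[
J_l(z,z')=\frac1m\sum_{x\in\cS}\bar P^t(s,x)\,d^{\pi_l}_x(s')\;\one\{g(z')>g(z)\}.
\]
Their row sums are at most $1$, and any product of $|\cS|m$ of them is zero. By Lemma \ref{lem:basic}(a,b), $HmJ_l\lambda_l\le H$.

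\begin{lemma}\label{lem:delay}
Suppose that the growth ratio is at most $q$. For every $k\le K$ and every suboptimal $z$,
\begin{itemize}
\item[(a)] $R_k(z)\le B^j$ for each integer $j\ge1$ with $g(z)>e^{-j}$;
\item[(b)] $R_k(z)\le B\big(1+Hm\sum_{l<k}\eta_l(J_l\lambda_l)(z)\big)$.
\end{itemize}
\end{lemma}

Let $\chi_u(z)=\one\{g(z)\le e^{-u}\}$ and $\theta=1/(8H\log m)$. For a random function $X$ on the pairs, define
\[
\|X\|_p=\Big(\frac1m\,\E\sum_zd^\star_\rho(s)|X(z)|^p\Big)^{1/p}.
\]
This is the $L^p$ norm of a probability measure on rewards and pairs.

\begin{lemma}\label{lem:walk}
For each integer $j\ge1$ and real $u\ge1/2$, there is a leave-one-out family $\Psi_{j,u}(z)\in[0,1]$, not depending on $\rho$ or the step sizes, such that
\[
(J_{l_1}\cdots J_{l_j}\chi_u)(z)\le\Psi_{j,u}(z)\quad\text{for all suboptimal $z$ and all }l_1,\dots,l_j,
\qquad\|\Psi_{j,u}\|_1\le e^{5\Lambda j-\theta ju}.
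\]
\end{lemma}
Both lemmas are proved in Appendix \ref{app:main}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We construct a leave-one-out upper bound on $R_K$, bound its second moment, and apply Lemma \ref{lem:gaps}(c). Powers and products of functions are taken pointwise.

For $n\ge1$, let $I_n=\{l<K:e^{n-1}<T_l\le e^n\}$. The growth condition gives
\begin{equation}\label{eq:blocks}
\sum_{l<K:\,T_l\le1}\eta_l\le q,\qquad\sum_{l\in I_n}\frac{\eta_l}{T_l}\le\frac{qe^n}{e^{n-1}}\le3q.
\end{equation}
Hence, by Lemma \ref{lem:delay}(b),
\begin{equation}\label{eq:rec}
R_k\le B\Big(1+qH+Hm\sum_{l<k:\,T_l>1}\frac{\eta_l}{T_l}J_l(T_l\lambda_l)\Big).
\end{equation}

\emph{Step 1: the delay within one block.} Fix $k\in I_n$, and put
\[
J=\frac1{3qn}\sum_{l<k:\,T_l>1}\frac{\eta_l}{T_l}J_l,\qquad D_n=12qnHmB.
\]
By \eqref{eq:blocks}, the coefficients in $J$ sum to at most $1$. Since $T_l\lambda_l\le4R_k$ by \eqref{eq:decay}, inequality \eqref{eq:rec} gives $R_k\le D_n(1+JR_k)$. Together with Lemma \ref{lem:delay}(a), this yields
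\[
R_k\le D_n^j+D_n\,\chi_j\cdot(JR_k)\qquad\text{for every }j\ge1.
\]
Substitute this inequality into itself with $j=1,2,\dots$ in turn. The remainder eventually vanishes because $J$ is nilpotent. Keeping only the last indicator in each term, we obtain
\[
R_k\le D_n+\sum_{j\ge1}D_n^{2j+1}J^{j-1}\chi_j.
\]
We have $0\le J^{j-1}\chi_j\le1$, and $J_kJ^{j-1}\chi_j\le\Psi_{j,j}$ by Lemma \ref{lem:walk}. With $\Psi_{0,0}=1$, Minkowski's inequality for the measures $J_k(z,\cdot)$ therefore gives
\[
\big(J_k(R_k^4)\big)^{1/4}\le X_n:=\sum_{j\ge0}D_n^{2j+1}\Psi_{j,j}^{1/4}.
\]

\emph{Step 2: summing over the blocks.} Let $k\in I_n$. If $g(z)>e^{-n/2}$, then $T_kg(z)>e^{n/2-1}$. So \eqref{eq:decay} and the bound $e^{-y}\le1/(ey)$ give $T_k\lambda_k\le16R_k^2(\chi_{n/2}+e^{-n/2})$. By the Cauchy--Schwarz inequality,
\[
J_k(T_k\lambda_k)\le f_n:=16X_n^2\big(\Psi_{1,n/2}^{1/2}+e^{-n/2}\big).
\]
Inserting this in \eqref{eq:rec} for the last iterate shows that, on suboptimal pairs,
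\[
R_K\le\bar R:=B\Big(1+qH+3qHm\sum_{n\ge1}f_n\Big).
\]
The family $\bar R$ is leave-one-out. It depends on the step sizes only through $q$, and not at all on $K$.

\emph{Step 3: the second moment.} In this step $\cO(\cdot)$ hides absolute constants only. Put $v_n=2\log D_n+\Lambda+1$. Since $\Psi_{j,j}\le1$, Lemma \ref{lem:walk} gives
\[
\|X_n\|_8\le\sum_{j\ge0}D_n^{2j+1}\|\Psi_{j,j}\|_1^{1/8}\le D_n\sum_{j\ge0}e^{v_nj-\theta j^2/8}e^{-j}\le2D_ne^{2v_n^2/\theta}.
\]
We have $\Lambda\ge1$, $\log q\ge1$, $1/\theta\le8H\Lambda$ and $t=\cO(H\Lambda)$. Hence $v_n=\cO(H\Lambda^2\log q+\log n)$. By H\"older's inequality and $\log^2n\le3\sqrt n$,
\[
\|f_n\|_2\le16\|X_n\|_8^2\big(\|\Psi_{1,n/2}\|_1^{1/4}+e^{-n/2}\big)
\le\exp\Big(\cO\big(H^3\Lambda^5\log^2q+H\Lambda\sqrt n\big)-\frac{\theta n}8\Big).
\]
Since $y\sqrt n-\theta n/16\le4y^2/\theta$ for every $y$, it follows that $\|f_n\|_2\le\exp(\cO(H^3\Lambda^5\log^2q))\,e^{-\theta n/16}$. Summing over $n$ gives
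\[
\|\bar R\|_2\le\exp\big(\cO(H^3\Lambda^5\log^2q)\big).
\]
This holds for every $\rho$, so $\bar R$ is almost surely finite.

\emph{Step 4: the error.} For suboptimal $z$, \eqref{eq:decay} and $T_K\ge T$ give $\pi_K(a|s)\le\exp(\bar R(z)-Tc_K(z)/2)$. By \eqref{eq:elem},
\[
\pi_K(a|s)c_K(z)\le F_z(g(z)),\qquad F_z(x)=\frac{4\bar R(z)}T\exp\Big(-\frac{Tx}{4\bar R(z)}\Big).
\]
The family $F_z$ is leave-one-out, and $\int_0^\infty F_z=16\bar R(z)^2/T^2$. Lemmas \ref{lem:basic}(b) and \ref{lem:gaps}(c) now give $\E\,\eps_K(\rho)\le16\phi mH^2\|\bar R\|_2^2/T^2$, which proves the theorem.
\end{proof}

The exponent $2$ is exact, even for a fixed kernel. The next proposition is proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let the rewards be independent and uniform on $[0,1]$, and let $T\ge4$. Consider any step size rule with $T_K\le T$.
\begin{itemize}
\item[(a)] If there is one state and there are two actions, then $\E\,\eps_K(\rho)\ge H/(8T^2)$.
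\item[(b)] If the growth ratio is at most $q$, then for every kernel and every $\rho$ we have $\E\,\eps_K(\rho)\ge c/T^2$, where $c>0$ depends only on $|\cS|,m,\gamma,q$.
\end{itemize}
\end{proposition}

\subsection{Super-linear Convergence of NPG}
Because Theorem \ref{thm:main} is explicit in $q$, it also applies when the growth ratio increases with time.

\begin{theorem}\label{thm:super}
Let $C$ be as in Theorem \ref{thm:main}, and choose the step sizes so that $T_k=\exp(k^2/(4C))$ for $k\ge1$. On every $\phi$-perturbed MDP and for all $K\ge2C$,
\[
\E\big[V^\star(\rho)-V^{\pi_K}(\rho)\big]\le\exp\Big(-\frac{K^2}{4C}\Big).
\]
\end{theorem}
\begin{proof}
The first $K$ steps have growth ratio at most $q=\exp(K/(2C))\ge e$. Theorem \ref{thm:main} gives the bound $\exp(K^2/(4C)-K^2/(2C))$.
\end{proof}

Thus $\cO(C+\sqrt{C\log(1/\epsilon)})$ iterations reach expected error $\epsilon$. Unlike \cite[Theorem 3.3]{kjvm}, this needs no Lipschitz condition, no good initial policy and no adaptivity. That theorem gives a doubly exponential rate under its assumptions. The next result, proved in Appendix \ref{app:lower}, shows that such a rate cannot hold uniformly over perturbed MDPs.

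\begin{proposition}\label{prop:chain}
For every $\gamma$ and $K$, there is an MDP with $K+2$ states, two actions and independent uniform rewards on $[0,1]$, and an initial distribution $\rho$, such that every step size rule satisfies
\[
\E\big[V^\star(\rho)-V^{\pi_K}(\rho)\big]\ge(1-\gamma)(\gamma/8)^{(K+5)^2/2}.
\]
\end{proposition}

For fixed $\gamma$ and $\phi$, and already for two actions, the best rate that is uniform over kernels is therefore $\exp(-\Theta(K^2))$. Two further consequences follow.

First, the inverse-square law has a sharp threshold. Let $T_k=\exp(k^\alpha)$. If $0<\alpha<2$, the first $K$ steps have a growth ratio with $\log^2q=o(K^\alpha)$, so the largest expected error over all kernels is $T_K^{-2+o(1)}$. If $\alpha>2$, Proposition \ref{prop:chain} shows that it is $T_K^{-o(1)}$.

Second, the dependence on $q$ in Theorem \ref{thm:main} has the right order. Suppose that a bound $\Gamma(q)/T^2$ holds. Taking $T_k=q^k$ and $K=\lfloor2\log q/\log(8/\gamma)\rfloor$ in Proposition \ref{prop:chain} gives
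\[
\log\Gamma(q)\ge(2-o(1))\frac{\log^2q}{\log(8/\gamma)}\qquad\text{as }q\to\infty.
\]

\subsection{Sample-based Natural Policy Gradient}
Now replace $Q^{\pi_k}$ in \eqref{eq:npg} by an estimate $\widehat Q_k$ such that
\begin{equation}\label{eq:oracle}
0\le\widehat Q_k\le H,\qquad\E[\widehat Q_k\mid r,\widehat Q_0,\dots,\widehat Q_{k-1}]=Q^{\pi_k}.
\end{equation}
If observed rewards lie in $[0,1]$, one rollout per pair suffices: start from $z$, follow $\pi_k$ for a geometric number of steps, and return $H$ times the last reward observed.

\begin{theorem}\label{thm:sample}
Run sample-based NPG on a $\phi$-perturbed MDP for $K$ iterations with step size $\eta=1/(H\sqrt K)$. Under \eqref{eq:oracle}, averaging over the rewards and the samples,
\[
\E\big[V^\star(\rho)-V^{\pi_K}(\rho)\big]\le\frac{112\,\phi mH^8(1+\log m)^3}{K}.
\]
\end{theorem}
Here $T_K$ is of order $\sqrt K$, so this is again the inverse-square law. Its order in $K$ is optimal.

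\begin{proposition}\label{prop:sample}
Consider one state, two actions and independent uniform rewards on $[0,1]$. There are estimates satisfying \eqref{eq:oracle} such that every algorithm that sees only $K$ of them outputs a policy with expected error at least $H/(700K)$.
\end{proposition}
Both results are proved in Appendix \ref{app:sample}.

\section{Conclusion and Future work}\label{sec:conclusion}
On an MDP with perturbed rewards, the expected error of NPG decays as the inverse square of the cumulative step size, uniformly in the number of states. The law covers constant, geometric and adaptive steps, and it ends at the rate $\exp(-\Theta(K^2))$, which no rule can beat.

Our bounds are sharp in $T$, $K$ and the order of $\log^2q$, but we have not determined the best dependence on $H$ and $m$. They concern the expected error from a fixed initial distribution, and not the largest error over all states. Theorem \ref{thm:sample} uses an estimate at every pair in every iteration. Whether the rate $1/K$ also holds for natural actor-critic along a single trajectory remains open.

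\appendix
\section{Useful Lemmas}\label{app:useful}
The inequalities of Lemma \ref{lem:basic} are variants of those in \cite[Section 5.3]{agarwal} and \cite[Appendix B]{kjvm}. We prove them for completeness.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) Reweighting by $e^{\eta_kQ^{\pi_k}}$ does not decrease the mean of $Q^{\pi_k}$. So $\sum_a\pi_{k+1}(a|s)Q^{\pi_k}(s,a)\ge V^{\pi_k}(s)$, and the policy improvement theorem gives $V^{\pi_{k+1}}\ge V^{\pi_k}$. In particular, $c_k$ is also nonincreasing in $k$.

(b) We have $\eps_k(s)=\sum_a\pi_k(a|s)c_k(s,a)$. Substituting the formula for $c_k$ and solving for $\eps_k$ gives the equality, which is the performance difference lemma. The term of the optimal action is at most $\gamma(P_\star\eps_k)(s)$. Using this bound and applying $(I-\gamma P_\star)^{-1}$ gives the inequality.

(c), (d) Let $Z_i(s)=\sum_a\pi_i(a|s)\exp\big(\eta_i(\eps_i(s)-c_i(s,a))\big)$. By \eqref{eq:npg},
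\begin{equation}\label{eq:log}
\log\big(m\pi_k(a|s)\big)=W_k(s)-\sum_{i<k}\eta_ic_i(z)-\sum_{i<k}\log Z_i(s).
\end{equation}
Jensen's inequality gives $\log Z_i\ge0$. Since $c_i\ge c_k$ for $i<k$, part (c) follows. Next, because $c_i\ge c_{i+1}$,
\[
\log Z_i(s)=\eta_i\sum_a\pi_{i+1}(a|s)\big(\eps_i(s)-c_i(s,a)\big)-\mathrm{KL}\big(\pi_{i+1}(\cdot|s)\,\|\,\pi_i(\cdot|s)\big)\le\eta_i\big(\eps_i(s)-\eps_{i+1}(s)\big).
\]
Use \eqref{eq:log} with $a=\pi^\star(s)$. Its left side is at most $\log m$, and $\sum_{i<k}\eta_ic_i(z)=\gamma(P_\star W_k)(s)$. This gives the second inequality in (d). The first follows from (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gaps}]
Deleting pairs does not change $V^\star$ as long as each state keeps an optimal action. Let $\mathcal M^z$ be the MDP with $z$ deleted, let $V^z$ be its optimal value, and put
\[
\tau(z)=V^z(s)-\gamma\sum_{s'}\cP(s'|z)V^z(s').
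\]
This number does not depend on $r(z)$. If $s$ has an optimal action other than $a$, then $g(z)=\tau(z)-r(z)$.

(a) If $a$ and another action are both optimal at $s$, then $r(z)=\tau(z)$. This has probability zero.

(b) If $z_1,\dots,z_j$ include all the actions of some state, the event is empty. Otherwise, delete all of them and condition on the remaining rewards. On the event in question, $V^\star$ equals the optimal value of the smaller MDP, which is now fixed. So each $r(z_i)$ lies in a fixed interval of length $\delta$, and independence gives the bound. The proofs of (a) and (b) apply unchanged to $\mathcal M^z$.

(c) Let $\pi^z$ be the optimal policy of $\mathcal M^z$. If $g(z)>0$, then $\pi^\star=\pi^z$ and $g(z)=\tau(z)-r(z)$. Integrating over $r(z)$ gives
\[
\E\big[\one\{g(z)>0\}\,d^\star_\rho(s)F_z(g(z))\big]\le\phi\,\E\Big[d^{\pi^z}_\rho(s)\int_0^\infty F_z\Big].
\]
It remains to show that $d^{\pi^z}_\rho(s)\le Hd^\star_\rho(s)$ almost surely. This is clear if $g(z)>0$. Otherwise $a$ is the unique optimal action at $s$, and $V^z(s)<V^\star(s)$.

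Start from $\rho$, and let $\sigma$ be the time of the first visit to $s$. Let $h^\star$ and $h^z$ be the expectations of $\gamma^\sigma$ under $\pi^\star$ and $\pi^z$. Let $U^\star$ and $U^z$ be the corresponding expected discounted rewards before $\sigma$. Compare each of the two optimal policies with the strategy that follows the other one before $\sigma$ and itself from $\sigma$ on. Since $z$ is never used before $\sigma$, both comparisons are legitimate, and they give
\[
U^\star+h^\star V^\star(s)\ge U^z+h^zV^\star(s),\qquad U^z+h^zV^z(s)\ge U^\star+h^\star V^z(s).
\]
Adding these yields $(h^\star-h^z)(V^\star(s)-V^z(s))\ge0$. Therefore $d^{\pi^z}_\rho(s)\le h^z\le h^\star\le Hd^\star_\rho(s)$.
\end{proof}

\section{Details of the proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma \ref{lem:delay}]
Both claimed bounds are at least $1$ and nondecreasing in $k$. It thus suffices to prove them for $W_k(s)-T_kg(z)/2$ in place of $R_k(z)$. Write $\bar\eps_i=W_i/T_i$ when $T_i>0$.

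Suppose that $T_k\ge2Hq$, and let $i$ be the largest index with $T_i\le T_k/(2H)$. Then $i<k$ and $T_{i+1}>T_k/(2H)\ge q$. The growth condition forces $T_i>1$ and $T_i>T_k/(2Hq)$. By Lemma \ref{lem:basic}(a,d),
\[
\bar\eps_k\le\frac{T_i}{T_k}\bar\eps_i+\eps_i\le\frac1{2H}\bar\eps_i+\gamma P_\star\bar\eps_i+\frac{\log m}{T_i}=\beta\bar P\bar\eps_i+\frac{\log m}{T_i}.
\]
If $T_k\ge(2Hq)^w$ for an integer $w\ge1$, this step can be applied $w$ times. Each application at least halves the cumulative step size, so the additive terms sum to at most twice the last one. We reach an index $i<k$ such that
\begin{equation}\label{eq:contract}
\frac{T_k}{T_i}\le(2Hq)^w,\qquad W_k\le T_k\,\beta^w\bar P^w\bar\eps_i+2(2Hq)^w\log m.
\end{equation}
If instead $T_k<(2Hq)^w$, then $W_k\le H(2Hq)^w$. This gives (a) when $w=jt$ and (b) when $w=t$, so we may assume \eqref{eq:contract}.

(a) Take $w=jt$. We have $\bar\eps_i\le H$ and $\beta^{jt}H\le e^{-j}/2<g(z)/2$. Hence $W_k(s)-T_kg(z)/2\le2(2Hq)^{jt}\log m\le B^j$.

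(b) Take $w=t$. In the equality of Lemma \ref{lem:basic}(b), separate the pairs with gap at most $g(z)$ from the others. This gives
\[
(\bar P^t\eps_l)(s)\le Hg(z)+Hm(J_l\lambda_l)(z).
\]
Average over $l<i$ with weights $\eta_l/T_i$ and insert the result in \eqref{eq:contract}. Since $\beta^tH\le1/2$,
\[
W_k(s)\le\tfrac12T_kg(z)+(2Hq)^t\Big(2\log m+Hm\sum_{l<k}\eta_l(J_l\lambda_l)(z)\Big),
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Let $\ell=\lceil ju/(4\log m)\rceil$. Give each path $(s_0,a_0,\dots,a_{\ell-1},s_\ell)$ with $s_0=s$ the weight $\prod_{i<\ell}\cP(s_{i+1}|s_i,a_i)$. These weights do not depend on the rewards, and they sum to $m^\ell$. Let $Y(z)$ be the total weight of the paths for which $\{s_0,\dots,s_\ell\}\times\cA$ contains at least $j$ pairs other than $z$ whose gaps in $\mathcal M^z$ lie in $(0,e^{-u}]$. Define the leave-one-out family
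\[
\Psi_{j,u}(z)=\min\big\{1,\ Y(z)+(18H)^je^{-\ell/(2H)}\big\}.
\]

\emph{Domination.} Fix rewards with $g(z)>0$, so that all other pairs have the same gaps as in $\mathcal M^z$. Run a trajectory from $s$ in $j$ stages. Stage $i$ has three parts.
\begin{enumerate}
\item Repeat $t$ times: with probability $\gamma/\beta$ make one transition under $\pi^\star$, and otherwise do nothing.
\item Make $N_i$ transitions under $\pi_{l_i}$, where the $N_i$ are independent and $\mathbb P(N_i=n)=(1-\gamma)\gamma^n$ for $n\ge0$.
\item Record the pair $z_i$ formed by the current state and a uniformly random action. This action is not played.
\end{enumerate}
Then $(J_{l_1}\cdots J_{l_j}\chi_u)(z)$ is the probability that $g(z)<g(z_1)<\dots<g(z_j)\le e^{-u}$. On this event the recorded pairs are distinct and differ from $z$.

Extend the trajectory arbitrarily if it has fewer than $\ell$ transitions. The probability that its first $\ell$ transitions follow a given path is at most the weight of that path. So the event has probability at most $Y(z)$ plus the probability that the stages use more than $\ell$ transitions.

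Stage $i$ uses at most $t+N_i$ transitions. We have $e^{t/(2H)}\le2e^{3/2}H\le9H$ and $\E\,e^{N_i/(2H)}\le\E\,\gamma^{-N_i/2}=1+\sqrt\gamma\le2$. By Markov's inequality, more than $\ell$ transitions are used with probability at most $(18H)^je^{-\ell/(2H)}$. This proves the first claim.

\emph{Expectation.} Lemma \ref{lem:gaps}(b) in $\mathcal M^z$ and a union bound on each path give
\[
\E\,Y(z)\le m^\ell\binom{(\ell+1)m}{j}(\phi e^{-u})^j.
\]
The measure $d^\star_\rho=(1-\gamma)\sum_i\gamma^i\rho P_\star^i$ depends on the rewards, so we split it. Its terms with $i\ge\ell$ have total mass $\gamma^\ell$. For the others, use $P_\star\le P_\Sigma$, where $P_\Sigma(s,s')=\sum_a\cP(s'|s,a)$. This bounds their sum by a deterministic measure of mass at most $m^\ell$. Hence
\[
\|\Psi_{j,u}\|_1\le(18H)^je^{-\ell/(2H)}+\gamma^\ell+m^{2\ell}\binom{(\ell+1)m}{j}(\phi e^{-u})^j.
\]
Now $\gamma^\ell\le e^{-\ell/(2H)}\le e^{-\theta ju}$ and $m^{2\ell}\le m^2e^{ju/2}$. Also $\ell+1\le5ju$, so the binomial coefficient is at most $(5eum)^j\le(20me^{u/4})^j$. Since $\theta\le1/4$,
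\[
\|\Psi_{j,u}\|_1\le(18H+1+20m^3\phi)^je^{-\theta ju}\le(2Hm\phi)^{5j}e^{-\theta ju}.\qedhere
\]
\end{proof}

\section{Lower bounds for exact NPG}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
(a) Let $x$ be the absolute difference of the two rewards. Its density is at least $1$ on $[0,1/2]$, and $\eps_K=Hx/(1+e^{T_Kx})$. Hence $\E\,\eps_K\ge H\int_0^{1/T}x\,dx/(1+e)\ge H/(8T^2)$.

(b) We first bound $W_K$ deterministically. For suboptimal $z$ and $l\in I_n$, \eqref{eq:decay} and $\lambda_l\le g$ give
\[
T_l\lambda_l(z)\le\min\Big\{e^ng(z),\ \frac{16R_K(z)^2}{e^ng(z)}\Big\}.
\]
The sum of the right side over $n$ is at most $13R_K(z)$. By \eqref{eq:blocks}, $\sum_{l<K}\eta_l\lambda_l(z)\le40qHR_K(z)$. Lemma \ref{lem:delay}(b) then gives
\[
R_K(z)\le B\Big(1+40qH^2\sum_{z':g(z')>g(z)}R_K(z')\Big).
\]
Induction from the largest gap downwards bounds $R_K$ in terms of $|\cS|,m,\gamma,q$. By Lemma \ref{lem:basic}(b), it follows that $W_K\le w_0$ for a constant $w_0$ depending only on these parameters.

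Choose $z=(s,a)$ with $\rho(s)\ge1/|\cS|$. With probability at least $(4H)^{-|\cS|m}$, all other rewards are within $1/(8H)$ of $1/2$. Then $V^z$ is within $1/8$ of $H/2$, and $\tau(z)\in[1/4,3/4]$. Given such rewards, $g(z)\in[1/(2T),1/T]$ with probability $1/(2T)$.

Now $\pi_K(\cdot|s)$ is proportional to $\exp(-\sum_{i<K}\eta_ic_i(s,\cdot))$, and each of these $m$ weights is at most $1$. So on the event above, $\pi_K(a|s)\ge e^{-T_Kg(z)-w_0}/m\ge e^{-1-w_0}/m$. The claim follows from $\eps_K(\rho)\ge\rho(s)\pi_K(a|s)g(z)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
We use a chain, as in the worst-case lower bound of \cite{johnson}. Let $n=K+1$ and $\xi=\gamma/8$. The states are $0,\dots,n$, and $\rho$ is concentrated at $n$. In state $i$, the action $\mathsf{down}$ leads to $\max\{i-1,0\}$, and the action $\mathsf{exit}$ leads to $0$. Define
\[
y_0=r(0,\mathsf{down}),\qquad y_i=r(i,\mathsf{down})+\gamma(y_{i-1}-y_0),\qquad g_i=y_i-r(i,\mathsf{exit}).
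\]
Always playing $\mathsf{down}$ has value $y_i+\gamma Hy_0$ at state $i$. If all $g_i$ are positive, this policy is optimal and $g(i,\mathsf{exit})=g_i$. Consider the event
\[
y_i\in[\tfrac12,\tfrac34]\ \ (0\le i\le n),\qquad g_0\in(0,\xi^n/H],\qquad g_i\in[\xi^i/2,\xi^i]\ \ (1\le i\le n).
\]
Given the preceding conditions, each condition confines one new reward to an interval inside $[0,1]$. The event thus has probability $4^{-(n+1)}(\xi^n/H)\prod_{i=1}^n(\xi^i/2)$. On it, $\eps_k(0)\le Hg_0\le\xi^n$ for all $k$.

We claim that on this event $\pi_k(\mathsf{exit}|i)\ge1/2$ whenever $k<i$. This is true for $k=0$. Suppose that it holds for $k$, and let $i>k+1$. Then $\eps_k(i-1)\ge g_{i-1}/2\ge\xi^{i-1}/4$, and so
\[
c_k(i,\mathsf{down})=\gamma\eps_k(i-1)\ge2\xi^i\ge g_i+\gamma\eps_k(0)=c_k(i,\mathsf{exit}).
\]
Whatever the value of $\eta_k\ge0$, the update does not lower the probability of $\mathsf{exit}$ at $i$. This proves the claim, and hence $\eps_K(n)\ge\xi^n/4$. Therefore
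\[
\E\,\eps_K(\rho)\ge\frac{\xi^{2n}}{16H}\prod_{i=1}^n\frac{\xi^i}8\ge(1-\gamma)\,\xi^{2+3n+n(n+1)/2}\ge(1-\gamma)\,\xi^{(K+5)^2/2}.\qedhere
\]
\end{proof}

\section{Sample-based NPG}\label{app:sample}
\begin{proof}[Proof of Theorem \ref{thm:sample}]
Put $T=\eta K=\sqrt K/H$ and $L=2H(1+\log m)$. Let $\E_r$ denote expectation over the samples for fixed rewards. Define
\[
\widehat A_k(z)=\widehat Q_k(z)-\sum_b\pi_k(b|s)\widehat Q_k(s,b),\qquad N(z)=\eta\sum_{k<K}\Big(\widehat A_k(z)-\big(\eps_k(s)-c_k(z)\big)\Big).
\]
The terms of $N(z)$ are martingale differences, each with conditional range at most $2/\sqrt K$. By Hoeffding's lemma, $\E_re^{\pm N(z)}\le e^{1/2}$. The analogue of \eqref{eq:log} is
\[
\log\big(m\pi_K(a|s)\big)=W_K(s)-Tg(z)-\gamma\sum_{s'}\cP(s'|z)W_K(s')+N(z)-\zeta(s),
\]
where $\zeta(s)=\sum_{k<K}\log\sum_b\pi_k(b|s)e^{\eta\widehat A_k(s,b)}$. Jensen's inequality and Hoeffding's lemma give $0\le\zeta(s)\le K\eta^2H^2/8=1/8$.

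Taking $a=\pi^\star(s)$ gives $((I-\gamma P_\star)W_K)(s)\le\log m+\frac18-N(s,\pi^\star(s))$. Solve for $W_K$ and substitute back. Since $W_K\ge0$, we get $\pi_K(a|s)\le\exp(G(z)-Tg(z))$, where
\[
G(z)=H\big(\log m+\tfrac18\big)+N(z)-H\sum_{s'}d^\star_s(s')N(s',\pi^\star(s')).
\]
In $G(z)/L$, the constant term is at most $1/2$, and the absolute coefficients of the variables $N$ sum to at most $1$. By convexity, $\E_re^{G(z)/L}\le e$. Since $\pi_K\le\pi_K^{1/L}$,
\begin{equation}\label{eq:prob}
\E_r\,\pi_K(a|s)\le e^{1-Tg(z)/L}.
\end{equation}

Next we bound the last iterate in mean square. Fix a state $s$, and let $U_i$ be $T/L$ times the expected gap of the pair visited at time $i$ when $\pi_K$ is run from $s$. With $P_\Sigma$ as in Appendix \ref{app:main}, Jensen's inequality gives
\[
e^{U_i}\le\sum_{z'}P_\Sigma^i(s,s')\,\pi_K(a'|s')\,e^{Tg(z')/L}.
\]
By \eqref{eq:prob}, $\E_re^{U_i}\le em^{i+1}$. So $U_i$ exceeds $1+(i+1)\log m+y$ with probability at most $e^{-y}$, and $(\E_rU_i^2)^{1/2}\le3+(i+1)\log m$. Lemma \ref{lem:basic}(b) gives $\eps_K(s)=(L/T)\sum_i\gamma^iU_i$, and hence
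\[
\big(\E_r\,\eps_K(s)^2\big)^{1/2}\le\frac LT(3H+H^2\log m)\le\frac{2HL^2}T.
\]
By the Cauchy--Schwarz inequality, $\pi_K^2\le\pi_K$ and \eqref{eq:prob},
\[
\E_r\big[\pi_K(a|s)c_K(z)\big]\le F(g(z)),\qquad F(x)=e^{1/2-Tx/(2L)}\Big(x+\frac{2HL^2}T\Big).
\]
We have $\int_0^\infty F=4e^{1/2}(L^2+HL^3)/T^2\le14HL^3/T^2$. Lemmas \ref{lem:basic}(b) and \ref{lem:gaps}(c) give $\E\,\eps_K(\rho)\le14\phi mH^3L^3/T^2$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Let the rewards be $r_1,r_2$, and let the two entries of $\widehat Q_k/H$ be conditionally independent Bernoulli variables. Their means are $(1-\gamma)r_a+\gamma\sum_b\pi_k(b)r_b$, which are known mixtures of $r_1$ and $r_2$. All $K$ estimates can therefore be simulated from $2K$ Bernoulli samples of each reward.

Suppose that $r_1,r_2\in[1/4,3/4]$ and $x=|r_1-r_2|\le1/(8\sqrt K)$. The Kullback--Leibler divergence between the laws of the samples under $(r_1,r_2)$ and $(r_2,r_1)$ is at most $4K\cdot\frac{16}3x^2\le\frac13$. By Pinsker's inequality, their total variation distance is less than $1/2$. Averaged over these two instances, the output policy thus puts mass at least $1/4$ on the worse action, and its error is at least $Hx/4$. Restricted to $[1/4,3/4]^2$, the variable $x$ has density $1-2x\ge3/4$ on $[0,1/8]$. The expected error is therefore at least
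\[
\frac H4\cdot\frac34\int_0^{1/(8\sqrt K)}x\,dx=\frac{3H}{2048K}\ge\frac H{700K}.\qedhere
\]
\end{proof}
\end{document}
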